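# Solving Nonsingular Diophantine Equations in Many Variables by Substitutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Apt's denotational semantics of first-order logic, an error-free computation describes all solutions of a formula by finitely many substitutions. Over the integers only assignments and tests are solved in this way. We show that a large class of nonlinear equations can be solved so as well. Consider at most $R$ polynomial equations with integer coefficients and degrees between $2$ and $d$, in sufficiently many variables in terms of $d$ and $R$. Assume that their leading forms are nonsingular, and that the equations either are homogeneous or have no singular complex solution. Then the integer solutions form a finite union of images of integer polynomial maps. For fixed $d$ and $R$ these maps can be computed.

No condition is imposed on the real or $p$-adic solutions. The proof constructs finitely many polynomial formulas that always produce solutions, and uses the circle method to show that they miss none. The real conditions are met by means of the polynomial Dvoretzky theorem.

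## 1 Introduction

### Background

A logic program answers a query with substitutions. Apt and Bezem [AB99] and Apt [Apt00] investigated how to retain this form of computing, effectively, when the domain of ground terms is replaced by an arbitrary interpretation. In the semantics of [Apt00] a formula $\phi$ yields finitely many substitutions $\theta_i$ and possibly the state *error*. By the soundness theorem of that paper, an outcome without *error* describes all solutions:

$$\phi\ \leftrightarrow\ \bigvee_i \exists \mathbf y_i\,\langle\theta_i\rangle. \tag{1}$$

Here $\langle\theta_i\rangle$ is $\theta_i$ written as a conjunction of equations, and the $\mathbf y_i$ are logical variables.

The price is a weak treatment of equality. An equation avoids *error* only if it assigns a term to a variable, has identical sides after evaluation, or is ground. Polynomial equations over the integers are the example by which [Apt00] justifies this restriction. That paper closes by asking for specializations to particular interpretations that raise fewer errors, and it names unification and linear elimination. Apt and Vermeulen [AV02] took another route and allowed unsolved constraints to remain in the answer.

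We keep substitutions as answers and ask which nonlinear equations over the integers have an outcome satisfying (1).

### Polynomial Families

The set of integer instances of a substitution is the image of a polynomial map $\mathbb Z^M\to\mathbb Z^n$ with integer coefficients. Number theorists call such a set a *polynomial family*. So (1) says that the solutions form a finite union of polynomial families.

This is hard to establish even for simple equations. For $x_1x_4-x_2x_3=1$ it was a question of Skolem, settled by Vaserstein [Vas10], who also treated other arithmetic groups and several classes of quadratic equations. Frisch and Vaserstein [FV08] studied Pythagorean triples, and Frisch and Lettl [FL08] curves of genus zero. Grechuk [Gre24] lists the smallest equations for which the problem is open. The published positive results known to us rely on a group structure, a birational parametrization or a special shape of the equation.

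Two classical theories do apply to general equations in many variables. The circle method counts their integer solutions [Bir62, Sch85, BH17, FM17], but it provides no formula for them. Unirationality theorems [PS92, HMP98] provide a formula, but only one whose values are Zariski dense. Moreover, they start from a large linear space of solutions, which need not exist over $\mathbb Q$ or even over $\mathbb R$.

### Rationale for This Paper

We prove that all integer solutions are given by finitely many substitutions, under three assumptions:

1. the number of variables is large in terms of the number and the degrees of the equations,
2. the leading forms are nonsingular,
3. the equations are homogeneous or have no singular complex solution.

This is the Completeness Theorem 1. It applies, for example, to every equation $c_1x_1^d+\dots+c_nx_n^d=b$ with nonzero $c_i$, once $n$ is large in terms of $d$. As a by-product, a smooth complete intersection over $\mathbb Q$ that has a real point, and whose dimension is large in terms of its multidegree, is unirational over $\mathbb Q$.

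The idea is the following. For certain leading forms, every system with these leading forms has a root given by a fixed polynomial in its other coefficients. We substitute into the given system $f$ a polynomial map $\gamma$ whose highest terms make $f\circ\gamma$ a system of this kind. The lower terms of $\gamma$ remain free, and they become the logical variables of the answer. To obtain a prescribed solution we have to solve an auxiliary system, which we arrange to be within reach of the circle method.

Some ingredients are borrowed. The elimination in Lemma 2 is in the tradition of Brauer [Bra45] and of the unirationality constructions. The use of a form of high rank to represent a prescribed form appears in Brandes [Bra14] and in Kazhdan and Ziegler [KZ20]. The final removal of denominators follows Frisch [Fri08].

Section 2 makes the problem precise and Section 3 collects the arithmetic tools. In Section 4 we construct the formula for solutions. Sections 5 and 6 supply the necessary deformations of polynomial maps, first over the complex numbers and then over the reals. In Section 7 we prove completeness, and in Section 8 we discuss what remains open.

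## 2 Solving Equations over the Integers

We interpret formulas over $\mathbb Z$, with $+$, $-$, $\cdot$ and a constant for each integer.

**Definition 1.** Let $\phi$ have the free variables $x_1,\dots,x_n$.

- An *answer* to $\phi$ is a substitution $\{x_1/t_1,\dots,x_n/t_n\}$, where the $t_i$ are integer polynomials in fresh variables, all of whose integer instances satisfy $\phi$.
- A finite set of answers is *complete* if every integer solution of $\phi$ is an instance of one of them. □

Thus a complete set of answers satisfies (1).

We write $H'$ for the derivative of a polynomial map $H$. A point is *regular* for $H$ if $H'$ is onto at this point, and *critical* otherwise. The critical points make up the *critical locus*.

**Definition 2.**

- A tuple of forms is *nonsingular* if every nonzero common zero over the algebraic closure is regular.
- A system $f=(f_1,\dots,f_R)$ of integer polynomials of degree at least $2$ is *admissible* if its tuple $F$ of leading forms is nonsingular, and either every complex zero of $f$ is regular or $f=F$. □

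*Example 1.* If $F$ is a nonsingular integer form of degree at least $2$, then $F(x)=b$ is admissible for every integer $b$. Indeed, by Euler's identity the only critical point of $F$ is the origin. □

*Example 2.* The equation $x^2-2y^2=1$ is admissible and has infinitely many solutions. Its factorization $(x+\sqrt2y)(x-\sqrt2y)=1$ shows that all answers are constant, so it has no complete set of answers. Neither has $(x^2-2y^2-1)^2+z_1^2+\dots+z_m^2=0$, for any $m$. So neither admissibility nor a large number of variables suffices on its own. □

Negated equations are much easier. They yield to a device of Putnam [Put60].

**Note 1.** For every integer polynomial $h$ one can compute a complete set of answers to $h(y)\ne0$.

*Proof.* Constant $h$ are trivial. Otherwise, after a unimodular change of variables,

$$h=c\,y_1^j+\sum_{i<j}h_i(y_2,y_3,\dots)\,y_1^i$$

with a nonzero integer $c$. Put

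$$T:=(h^2-1-w_1^2-\dots-w_4^2)^2,\qquad B:=2+y_1^2+\sum_i h_i^2.$$

Replace $y_1$ by $y_1+TB$ and keep the other coordinates. If $T=0$, the point is unchanged and $h\neq0$ there. By Lagrange's theorem every solution arises in this way. If $T\ge1$, the new first coordinate exceeds Cauchy's root bound $1+\sum h_i^2$, so again $h\ne0$. □

## 3 Systems of High Rank

Dimensions are taken over the algebraic closure of the ground field, and the empty set has infinite codimension.

For a list of variables $u$, let $\mathcal P_{h,h'}(u)$ be the span of the monomials in $u$ of degrees $h,\dots,h'$. We abbreviate $\mathcal P_{h,h}$ to $\mathcal P_h$. Products of elements of $\mathcal P_{h,h'}$ and $\mathcal P_{l,l'}$ span $\mathcal P_{h+l,h'+l'}$. If the characteristic is $0$ or exceeds $j$, the $j$th powers of elements of $\mathcal P_h$ span $\mathcal P_{jh}$.

**Note 2.** Let $Q$ be a tuple of polynomials of degree at most $j$, where $j\ge1$, and let $Q^*$ consist of their parts of degree $j$. For every linear subspace $L$, the codimension of $\{Q=0\}$ is at least the codimension in $L$ of $L\cap\{Q^*=0\}$.

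*Proof.* The points at infinity of $\{Q=0\}$ lie on the cone $\{Q^*=0\}$, so the dimension of the first set is at most that of the cone. Each component of the cone meets $L$ at the origin. So passing to its intersection with $L$ cannot increase its codimension. □

**Definition 3.** Let $H$ be a system of polynomials, each with a prescribed positive bound on its degree. Let $H^*$ consist of their homogeneous parts of these degrees, which we call the *leading forms*. We say that $H$ has *rank at least* $\rho$ if every nontrivial linear combination of leading forms of equal degree has a critical locus of codimension at least $\rho$. The coefficients of the combinations range over the algebraic closure. □

**Note 3.**

(i) A nonsingular tuple of $R$ forms in $n>R$ variables has rank at least $n-R$.

(ii) If $H$ consists of $r$ polynomials and has rank at least $\rho\geq1$, then the critical loci of $H$ and of $H^*$ have codimension at least $\rho-r$.

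(iii) Let $G$ be a tuple of forms in $n$ variables of rank at least $\rho\geq1$. Assume that the characteristic is $0$ or exceeds their degrees. Then the coefficients of $G(\delta)$, as functions of $\delta\in\mathcal P_h(u)^n$, form a system of rank at least $\rho$.

*Proof.* (i) The critical locus of a combination is a cone that contains no nonzero common zero of the $R$ forms. So its dimension is at most $R$.

(ii) A critical point of $H$ is critical for some $\lambda\cdot H$ with $\lambda\ne0$. The highest part of $\lambda\cdot H$ is one of the combinations of Definition 3. If it is linear, there are no critical points. Otherwise Note 2 applies to the gradient and gives codimension at least $\rho$. Varying $\lambda$ costs at most $r$ dimensions. The argument for $H^*$ is the same.

(iii) A nontrivial combination of degree $j$ has the shape $\sum_i\lambda_i(G_i(\delta))$, where the $G_i$ have degree $j$ and the $\lambda_i$ are linear functionals on $\mathcal P_{jh}$. Choose $\psi\in\mathcal P_h$ such that the numbers $\mu_i:=\lambda_i(\psi^j)$ are not all $0$. On the subspace $\delta=\psi z$, with $z$ a constant vector, the combination equals $\sum\mu_iG_i(z)$. For $j=1$ it is therefore nonzero. For $j>1$ apply Note 2 to its gradient. □

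We use the following two known results.

**(B)** *For all $r,D$ there is $b$ such that, for every prime $p$, any $r$ forms of degrees between $1$ and $D$ in $b$ variables over $\mathbb Q_p$ have a nontrivial common zero.*

This is Brauer's theorem [Bra45]. See Wooley [Woo98] for a bound independent of $p$.

**(C)** *For all $r,D$ there is $\rho_1$ with the following property. Let $H$ consist of $r$ integer polynomials in $M\ge\rho_1$ variables, of degrees between $1$ and $D$, such that the critical locus of $H^*$ has codimension at least $\rho_1$. Suppose that $H$ has a regular zero in $\mathbb Z_p^M$ for every $p$, and that $H^*$ has a regular real zero in the interior of a box $\mathcal B$. Then $H$ has an integer zero in $T\mathcal B$ for all large $T$.*

This follows from the asymptotic formula of the circle method, since the hypotheses make the singular series and the singular integral positive. It is due to Birch [Bir62] for equal degrees. For differing degrees see Schmidt [Sch85], Browning and Heath-Brown [BH17] and, for inhomogeneous systems, Frei and Madritsch [FM17].

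**Lemma 1.** For all $r,D$ there is $\rho_0=\rho_0(r,D)$ such that the following holds for systems $H$ of $r$ polynomials of degree at most $D$ in $M\ge\rho_0$ variables.

(i) If $H$ is defined over $\mathbb Q_p$ and has rank at least $\rho_0$, then it has a zero in $\mathbb Q_p^M$, and every such zero is a limit of regular zeros.

(ii) There is $p_0=p_0(M,r,D)$ such that, for $p\geq p_0$, if $H$ is defined over $\mathbb Z_p$ and its reduction modulo $p$ has rank at least $\rho_0$, then $H$ has a zero in $\mathbb Z_p^M$.

(iii) Let $H$ be defined over $\mathbb Q$ and have rank at least $\rho_0$. Let $y_\infty$ be a regular real zero of $H^*$, and let $S$ be a finite set of primes. Suppose that $H$ has a zero $y_p\in\mathbb Q_p^M$ for each $p\in S$, and a zero in $\mathbb Z_p^M$ for each $p\notin S$. Then $H$ has a rational zero that is integral outside $S$, is arbitrarily close to $y_p$ for $p\in S$, and has a positive multiple arbitrarily close to $y_\infty$.

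*Proof.* Take $b$ from (B) for $rD$ forms, and put $\rho_0:=\max(b+r,\ 2r+2,\ \rho_1+r)$.

(i) Let $y$ be a zero of $H$. By Note 3(ii), a general $b$-dimensional affine subspace through $y$, defined over $\mathbb Q_p$, meets the critical locus in a finite set. Apply (B) to the homogeneous parts of the Taylor expansion of $H$ at $y$, restricted to this subspace. We obtain a line of zeros through $y$, all but finitely many of which are regular.

The same argument, applied to $H^*$ at the origin, yields a regular zero of $H^*$. If $h$ is a member of $H$ with degree bound $j$, then $\varepsilon^jh(y/\varepsilon)$ is a polynomial in $\varepsilon$ and $y$ that equals $h^*(y)$ at $\varepsilon=0$. By the implicit function theorem these polynomials have a common zero for small $\varepsilon\ne0$. Hence $H$ has a zero.

(ii) The homogenized equations define a projective scheme over $\mathbb F_p$ whose components have dimension at least $M-r$. By Note 3(ii) the Jacobian has rank $r$ outside a set of dimension at most $M-r-2$, both in the affine part and at infinity. So the scheme is a complete intersection of positive dimension that is nonsingular in codimension $1$. It is therefore geometrically normal and connected, hence geometrically integral.

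Its critical points and its points at infinity form a proper closed subset of bounded degree. By the Lang–Weil estimate [LW54] the remainder has $p^{M-r}+O(p^{M-r-1/2})$ points, with a constant depending only on $M,r,D$. Hensel's lemma lifts any of them.

(iii) By the Chinese remainder theorem there are a rational vector $y_0$, integral outside $S$, and a positive integer $N$ composed of primes of $S$, such that $y_0+N\mathbb Z_p^M$ is an arbitrarily small neighbourhood of $y_p$ for each $p\in S$. Clear the denominators in $H(y_0+Nz)$. By (i) this system has a regular zero in every $\mathbb Z_p^M$. Now apply (C) with a small box around $y_\infty$. □

## 4 A Formula for Solutions

We begin with systems that can be solved without division.

**Lemma 2.** For all positive integers $D_1,\dots,D_R$ there are a list of variables $s$, integer polynomials $U_i(s)$ of degree at most $D_i$, and an integer polynomial map $\sigma$ with the following property. For every tuple $g$ with $\deg(g_i-U_i)<D_i$, the point $\sigma(g)$, computed from the coefficients of $g$, satisfies

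$$g(\sigma(g))=0.$$

Moreover, $\sigma(U)=0$.

*Proof.* We first find forms $U_i$ and disregard the last requirement. We use induction on the largest degree and then on the number of its occurrences. If all degrees are $1$, take $U_i:=s_i$.

Otherwise let $D_1\ge2$ be largest. Consider the list of degrees $D_i-j$, for $0\le j<D_i$ and $(i,j)\ne(1,0)$. In it $D_1$ occurs once less. Let $U_{ij}(s)$ be the forms given by the induction hypothesis. With a new variable $t$, put

$$U_{10}:=0,\qquad U_i:=\sum_{j<D_i}U_{ij}(s)\,t^j.$$

If $\deg(g_i-U_i)<D_i$, then $g_i=\sum_{j<D_i}g_{ij}(s)t^j$, where $\deg(g_{ij}-U_{ij})<D_i-j$. So the induction hypothesis gives a polynomial formula for a point $s$ at which $g_{11}=1$ and all $g_{ij}$ other than $g_{10}$ and $g_{11}$ vanish. Then $t:=-g_{10}(s)$ completes a zero of $g$.

Finally, translate the variables so that the point $\sigma(U)$ becomes the origin. This does not change the leading forms. □

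For example, a zero of $st+c_1s+c_2t+c_3$ is given by $s=1-c_2$ and $t=-(c_1s+c_3)$.

From now on $f=(f_1,\dots,f_R)$ is a system of integer polynomials in $n$ variables, of degrees $2\le d_i\le d$, with nonsingular leading forms $F$. Put

$$a:=d^2,\qquad e:=2a,\qquad D_i:=d_ie,\qquad D:=de,\qquad \mathcal T(u):=\prod_i\mathcal P_{1,D_i-1}(u).$$

Take $s=(s_1,\dots,s_k)$, $U$ and $\sigma$ from Lemma 2. Note that $U(0)=0$. Put

$$r:=\dim\mathcal T(s),\qquad K:=k+r+R+\rho_0(r,D),$$

and let $v$ be a list of $K$ further variables. None of these data depends on $n$ or on the coefficients of $f$. We assume that $n$ is sufficiently large in terms of them.

**Definition 4.**

- A map $P\in\mathcal P_e(u)^n$ is *free* if the linear map $y\mapsto F'(P)y$, defined on constant vectors, is onto $\prod_i\mathcal P_{D_i-e}(u)$.
- An *anchor* is a free $P\in\mathcal P_e(s,v)^n$ with rational coefficients such that $F(P(s,v))=U^*(s)$.
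- Given an anchor $P$, a $K\times k$ matrix $V$ and $\eta\in\mathcal P_{0,e-1}(s)^n$, we put
$$\gamma(s):=\eta(s)+P(s,Vs),\qquad \Phi_P(V,\eta):=\gamma(\sigma(f\circ\gamma)).$$
- The pair $(V,\eta)$ is a *certificate* for $x$ if $\eta(0)=x$ and $f\circ\gamma=U$. □

The part of $f_i\circ\gamma$ of degree $D_i$ is $U_i^*$, whatever $V$ and $\eta$ are. So $\sigma$ is applicable, and Lemma 2 gives the following.

**Note 4.** $\Phi_P$ is a polynomial map with rational coefficients, and $f\circ\Phi_P=0$ identically. If $(V,\eta)$ is a certificate for $x$, then $\Phi_P(V,\eta)=x$. □

Freeness is an open condition. It is preserved by nonzero scaling and by setting some variables to $0$. We write $\bar P(v):=P(0,v)$.

Our task is now to find finitely many anchors and, for the integer solutions, certificates with bounded denominators.

## 5 Deforming Polynomial Maps

In this section the ground field has characteristic $0$. We use only the fact that the leading forms of $f$ are $F$, so the results also hold with $F$ in place of $f$. We write $\partial_y$ for the derivative in the direction $y$.

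**Definition 5.** Let $L$ be a subspace of the $n$-dimensional space. An $n\times b$ matrix $W$ is *independent over $L$ for $f$* if, for every $i$ and every form $Q(w)$ of degree $d_i-1$ in $b$ variables, there is a vector $y$ such that, identically in $l\in L$ and $w$,

$$\partial_yf_i(l+Ww)=Q(w),\qquad \partial_yf_{i'}(l+Ww)=0\quad\text{for } i'\ne i \text{ with } d_{i'}\le d_i. \tag{2}$$

**Lemma 3.** The matrices $W$ that are not independent over $L$ form a set of codimension at least $n-C$, where $C$ depends only on $d$, $R$, $b$ and $\dim L$.

*Proof.* Fix a degree $j$. Let $T$ be the space of tuples, indexed by the $i$ with $d_i\le j$, of polynomials of degree less than $j$ in $(l,w)$. Let $T_0$ consist of the tuples whose entries are forms of degree $j-1$ in $w$ when $d_i=j$, and are $0$ otherwise. Independence says that for each $j$ the image of

$$A_W:y\mapsto(\partial_yf_i(l+Ww))_i$$

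contains $T_0$. If it does not, some functional $\lambda=(\lambda_i)$ on $T$ is nonzero on $T_0$ and satisfies $\lambda\circ A_W=0$.

Fix a $\lambda$ that is nonzero on $T_0$. The condition $\lambda\circ A_W=0$ consists of $n$ equations of degree at most $j-1$ in $W$. Their parts of degree $j-1$ come from the terms $\partial_yF_i(Ww)$ with $d_i=j$. Choose a linear form $\ell(w)$ such that the numbers $\mu_i:=\lambda_i(\ell^{j-1})$, for $d_i=j$, are not all $0$. On the space of matrices $w\mapsto\ell(w)z$, these parts are the partial derivatives of $\sum\mu_iF_i(z)$.

By Notes 2 and 3(i) the condition has codimension at least $n-R$. Varying $\lambda$ costs at most $\dim T$ dimensions. □

For a point $x$ and $P\in\mathcal P_e(u)^n$ define

$$\Theta_{f,x,P}:\mathcal P_{1,e-1}(u)^n\to\mathcal T(u)$$

by sending $\delta$ to $f(x+\delta+P)$, with the terms of degrees $0$ and $D_i$ deleted from the $i$th entry. The deleted terms are $f_i(x)$ and $F_i(P)$.

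**Lemma 4.** There is $C$, depending only on $d$, $R$ and the length of $u$, such that:

(i) the $P$ that are not free form a set of codimension at least $n-C$;

(ii) if $x$ is regular for $f$ and $P$ is free, the critical locus of $\Theta_{f,x,P}$ has codimension at least $n-C$.

*Proof.* Write a polynomial map as $Ww(u)$, where $w(u)$ lists the relevant monomials and $W$ is the coefficient matrix.

(i) Suppose that the coefficient matrix of $P$ is independent over $\{0\}$ for $F$. The polynomials $Q(w(u))$ in (2) range over $\mathcal P_{D_i-e}$. So we can adjust the entries of $F'(P)y$ one at a time, in order of increasing degree. Hence $P$ is free, and Lemma 3 applies.

(ii) Let $L$ be spanned by $x$ and the coefficient vectors of $P$. By Lemma 3 it suffices to show that $\delta$ is regular whenever its coefficient matrix is independent over $L$. With $\gamma:=x+\delta+P$, the derivative is $\dot\delta\mapsto f'(\gamma)\dot\delta$. We reduce an arbitrary element of $\mathcal T(u)$ to $0$ by subtracting values of this map.

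*1. Low degrees.* An element $\dot\delta\in\mathcal P_h^n$ contributes $f'(x)\dot\delta$ in degree $h$, and nothing below. Since $x$ is regular, taking $h=1,\dots,a-1$ removes all terms of degree less than $a$.

*2. High degrees.* An element $\dot\delta\in\mathcal P_{e-h}^n$ contributes $F'(P)\dot\delta$ in the degrees $D_i-h$. It contributes nothing above these degrees and nothing below $e-h$. Since $P$ is free, taking $h=1,\dots,a-1$ leaves the $i$th entry in $\mathcal P_{a,D_i-a}$.

*3. Middle degrees.* We treat $j=2,\dots,d$ in turn. Suppose that the entries with $d_i<j$ vanish and the others lie in $\mathcal P_{h,D_i-h}$. Initially $h=a$. Put $h':=h-j+1$.

The products $\psi\,Q(w(u))$, with $\psi\in\mathcal P_{h',e-h'}$ and $Q$ a form of degree $j-1$, span $\mathcal P_{h,je-h}$. So the elements $\dot\delta=\psi y$, with $y$ as in (2), remove the entries with $d_i=j$. They do not affect those with $d_i<j$, and they leave the others in $\mathcal P_{h',D_i-h'}$. Altogether $h$ decreases by $d(d-1)/2<a$, so $h'\ge1$ throughout. □

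## 6 Real Solutions

The real zero set of $F$ need not contain any two-dimensional subspace. We use spheres instead. They are provided by the following theorem of Dol'nikov and Karasev [DK11].

**(D)** *For every even $j$ and every $b'$ there is $b$ such that each real form of degree $j$ on $\mathbb R^b$ is a constant multiple of $|w|^j$ on some subspace of dimension $b'$.*

For a form of odd degree, apply (D) to its square with $b'\ge2$. Since the form has a nontrivial zero on the resulting subspace, it vanishes there. By iteration we can treat any bounded number of forms simultaneously.

**Lemma 5.** Let $\xi\ne0$ be a real zero of $F$, and let $u:=(s,v)$. There are a real $\delta\in\mathcal P_{1,e-1}(u)^n$ and a free real $P\in\mathcal P_e(u)^n$ such that $F(\xi+\delta+P)=0$ and $\delta$ is regular for $\Theta_{F,\xi,P}$.

*Proof.* We first construct a regular real zero of the map

$$\Psi:\ \xi+\mathcal P_{1,e}(u)^n\to\prod_i\mathcal P_{1,D_i}(u),\qquad \Psi(\gamma):=F(\gamma).$$

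*1. A round subspace.* Put $q:=1+|u|^2$. The polynomial $|u|^2q^{e-1}$ is a combination, with positive coefficients, of the squares of all monomials of degrees $1,\dots,e$. So there is a vector $w(u)$ whose entries form a basis of $\mathcal P_{1,e}(u)$ and which satisfies

$$|w(u)|^2=|u|^2q^{e-1}.$$

Let $b'$ be its length.

Choose an $R$-dimensional subspace $Z$ on which $F'(\xi)$ is invertible, and put $L:=\mathbb R\xi+Z$. For any fixed $b$ and large $n$, Lemma 3 gives a real $n\times b$ matrix $W$ that is independent over $L$ for $F$.

Expand $F(\xi+z+Ww)$, for $z\in Z$, into monomials in $z$ and homogeneous parts in $w$. The number of forms in $w$ so obtained is bounded in terms of $d$ and $R$. If $b$ is large enough, (D) applies to all of them on one $b'$-dimensional subspace. Restrict $W$ to this subspace, using orthonormal coordinates. Then $W$ is still independent, and for some polynomial map $\varphi$

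$$F(\xi+z+Ww)=\varphi(z,|w|^2).$$

*2. An approximate zero.* We have $\varphi(0,0)=0$, and the derivative of $\varphi$ in $z$ is invertible there. Truncating the implicit function, we obtain a polynomial map $\tau:\mathbb R\to Z$ of degree at most $a$ such that $\tau(0)=0$ and $\omega^{a+1}$ divides $\varphi(\tau(\omega),\omega)$. For $t>0$ put

$$\omega:=t^2|u|^2/q,\qquad \gamma_t:=q^a\,(\xi+\tau(\omega))+t\,Ww(u).$$

This is a polynomial map of degree at most $e$ in $u$, and $\gamma_t(0)=\xi$. Since $|t\,w(u)/q^a|^2=\omega$, we get

$$F_i(\gamma_t)=q^{ad_i}\varphi_i(\tau(\omega),\omega).$$

Hence $\Psi(\gamma_t)=O(t^{2a+2})$ as $t\to0$, in any norm on the coefficients.

*3. A right inverse.* We claim that $\Psi'(\gamma_t)$ has a linear right inverse $B_t$ of norm $O(t^{1-a})$. We reduce a given target as in Lemma 4.

Step 1 of that proof removes the terms of degree less than $a$, with bounds independent of $t$. Now take $j=2,\dots,d$ in turn. Suppose that the entries with $d_i<j$ vanish and the others lie in $\mathcal P_{h,D_i}$, and put $h':=h-j+1$. For $\psi\in\mathcal P_{h',e}$ and $y$ as in (2), with $d_i=j$, the element $\psi y$ contributes $t^{j-1}\psi\,Q(w(u))$ to the $i$th entry. The products $\psi\,Q(w(u))$ do not depend on $t$ and span $\mathcal P_{h,je}$.

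So the entries with $d_i=j$ can be removed while norms grow by a factor $O(t^{1-j})$. The entries with $d_i<j$ stay $0$, and the others lie in $\mathcal P_{h',D_i}$. Since $d(d-1)/2\le a-1$, the claim follows.

*4. An exact zero.* On the ball $|\zeta|\le t^{2a}$ consider the map

$$\zeta\mapsto\zeta-\Psi(\gamma_t+B_t\zeta).$$

Here $B_t\zeta=O(t^{a+1})$, and the second derivatives of $\Psi$ are bounded. So the values of this map are $O(t^{2a+2})$ and its derivative is $O(t^2)$. For small $t$ it is a contraction of the ball. Its fixed point gives a zero of $\Psi$. This zero is regular, because the derivative of $\zeta\mapsto\Psi(\gamma_t+B_t\zeta)$ is close to the identity.

*5. Conclusion.* The real zeros of $\Psi$ thus contain a manifold whose codimension does not depend on $n$. By Lemma 4, the points $\xi+\delta+P$ with $P$ not free or $\delta$ critical have codimension at least $n-C$. For large $n$ they do not exhaust this manifold. □

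The following definition expresses what the circle method will need at the real place.

**Definition 6.**

- For $g\in\mathcal T(v)$, let $H_g$ be the system of $r$ forms in the entries of the $K\times k$ matrix $V$ that consists of the coefficients of $g(Vs)\in\mathcal T(s)$.
- A real $g$ is *isotropic* if $H_g$ has a regular real zero.
- An anchor $P$ *serves* a real zero $x$ of $f$ if $\Theta_{f,x,\bar P}(\delta)$ is isotropic for some real $\delta\in\mathcal P_{1,e-1}(v)^n$. □

Isotropy is an open condition. It is preserved when $v$, or any entry of $g$, is multiplied by a nonzero constant.

Isotropic tuples exist. Indeed, since $K\ge k+r$, we can put $g_i:=\sum_m m\,v_{i,m}$. Here $m$ ranges over the monomials in $v_1,\dots,v_k$ of degree at most $D_i-2$, and the $v_{i,m}$ are distinct further variables from $v$. The matrix $V$ with $Vs=(s,0)$ is then a regular zero of $H_g$. By scaling, there are isotropic tuples arbitrarily close to $0$.

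**Lemma 6.** There are finitely many anchors such that each real zero of $f$ outside some bounded set is served by one of them.

*Proof.* Fix a real unit vector $\xi$ with $F(\xi)=0$, and let $\delta_0,P_0$ be given by Lemma 5. The tuple $f^\varepsilon$ defined by $f_i^\varepsilon(y):=\varepsilon^{d_i}f_i(y/\varepsilon)$ is polynomial in $\varepsilon$, and $f^0=F$.

Setting $s=0$, we see that $\delta_0(0,v)$ is a regular zero of $\Theta_{F,\xi,\bar P_0}$. By the implicit function theorem there is a small isotropic $g$ that is a value of $\Theta_{f^\varepsilon,\xi_1,P_1}$, at a real point, whenever $(\varepsilon,\xi_1,P_1)$ is close to $(0,\xi,\bar P_0)$.

Next, consider $F(P)=U^*(s)$ as a system in the coefficients of $P\in\mathcal P_e(s,v)^n$. The number and the degrees of its equations do not depend on $n$. By Note 3 it has rank at least $n-R$. So does its reduction modulo each large prime, since $F$ remains nonsingular. Lemma 1(i),(ii) provides zeros over every $\mathbb Q_p$ and over almost every $\mathbb Z_p$.

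Further, $P_0$ is a real zero of the leading forms, and it is regular because it is free. By Lemma 1(iii) there are a rational solution $P$ and $\kappa>0$ with $\kappa P$ as close to $P_0$ as we wish. In particular, $P$ is an anchor.

Now let $f(x)=0$, put $\varepsilon:=1/|x|$, and suppose that $(\varepsilon,\varepsilon x)$ is close to $(0,\xi)$. Since $f^\varepsilon(\varepsilon x)=0$ and $F(\bar P)=0$, we have for some real $\delta$

$$f^\varepsilon(\varepsilon x+\delta+\kappa\bar P)=g,$$

that is,

$$f_i\bigl(x+\delta/\varepsilon+(\kappa/\varepsilon)\bar P\bigr)=\varepsilon^{-d_i}g_i.$$

Replacing $v$ by $(\varepsilon/\kappa)^{1/e}v$ shows that $P$ serves $x$.

Finally, $F(x/|x|)$ tends to $0$ as a zero $x$ of $f$ tends to infinity. So the lemma follows from the compactness of the set of unit zeros of $F$. If this set is empty, the real zeros of $f$ are bounded and no anchor is needed. □

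## 7 Completeness

Fix an anchor $P$ and a positive integer $c$. Let $X_c(p)$ be the set of zeros $x\in\mathbb Z_p^n$ of $f$ at which some $R\times R$ minor of $f'(x)$ divides $c$ in $\mathbb Z_p$. It is compact and consists of regular points. Let $X_c$ be the set of integer zeros that lie in $X_c(p)$ for every $p$.

We look for certificates of the shape

$$\eta(s)=x+\beta(s)+\delta(Vs),\qquad \beta\in\mathcal P_{1,e-1}(s)^n,\quad \delta\in\mathcal P_{1,e-1}(v)^n. \tag{3}$$

For fixed $x,\beta,\delta$, let $H_{x,\beta,\delta}(V)$ be the system of the $r$ coefficients of the $\mathcal T(s)$-part of

$$f\bigl(x+\beta(s)+\delta(Vs)+P(s,Vs)\bigr)-U(s).$$

If $f(x)=0$, each zero $V$ of this system, together with (3), is a certificate for $x$.

A coefficient of degree $j$ in $s$ has degree at most $j$ in $V$. With these degree bounds,

$$H_{x,\beta,\delta}^*=H_g,\qquad\text{where } g=\Theta_{f,x,\bar P}(\delta). \tag{4}$$

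In particular the leading forms do not depend on $\beta$.

We need a test for their rank. For each $j$, consider the tuple of the parts of degree $j$ of those $g_i$ with $D_i>j$. The $g$ for which one of these tuples is singular form a closed set defined over $\mathbb Z$, by elimination theory. It is a proper subset by Bertini's theorem. Fix a nonzero integer polynomial $\Delta$ in its ideal. By Note 3(i),(iii), in characteristic $0$ or greater than $D$,

$$\Delta(g)\ne0\quad\text{implies that } H_g \text{ has rank at least } K-R\ge\rho_0(r,D). \tag{5}$$

Put $\Delta_x(\delta):=\Delta(\Theta_{f,x,\bar P}(\delta))$. If $x$ is regular for $f$, over a field of characteristic $0$, then $\Theta_{f,x,\bar P}$ has a regular point by Lemma 4(ii). Its image is therefore Zariski dense, and $\Delta_x$ is a nonzero polynomial.

Below, $p_0$ stands for $p_0(kK,r,D)$, increased if necessary so that $p_0>D$.

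**Lemma 7.** There is a positive integer $m$ such that, for every prime $p$, each $x\in X_c(p)$ has a certificate with coefficients in $m^{-1}\mathbb Z_p$.

*Proof.* First fix $p$ and a regular zero $x\in\mathbb Q_p^n$ of $f$. Choose $\delta$ over $\mathbb Q_p$ with $\Delta_x(\delta)\ne0$. By (4), (5) and Lemma 1(i), $H_{x,0,\delta}$ has a regular zero. So $x$ has a certificate. By the implicit function theorem all nearby zeros of $f$ have nearby certificates. Compactness now bounds the denominators needed on $X_c(p)$.

It remains to show that for almost all $p$ no denominators are needed. The coefficients of $\Delta_x$ are polynomials in $x$ over $\mathbb Q$. All $R\times R$ minors of $f'(x)$ vanish at their common complex zeros. By the Nullstellensatz, a power of each minor is a polynomial combination of these coefficients.

Let $p\ge p_0$ exceed the degree of $\Delta_x$ in $\delta$. Suppose that $p$ divides neither $c$ nor any denominator in $P$ or in these combinations. For $x\in X_c(p)$ some minor is a unit, so $\Delta_x$ is nonzero modulo $p$. Hence $\Delta_x(\delta)$ is a unit for some $\delta$ over $\mathbb Z_p$. By (4), (5) and Lemma 1(ii), $H_{x,0,\delta}$ has a zero over $\mathbb Z_p$. The resulting certificate is integral. □

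**Lemma 8.** If $x\in X_c$ is served by $P$, then $x$ has a certificate with coefficients in $m^{-1}\mathbb Z$.

*Proof.* The real $\delta$ for which $g:=\Theta_{f,x,\bar P}(\delta)$ is isotropic form a nonempty open set. Choose in it a rational $\delta$ with $\Delta(g)\ne0$. For every $\beta$, the system $H_{x,\beta,\delta}$ then has rank at least $\rho_0(r,D)$, and its leading forms have a regular real zero.

Let $S$ be a finite set of primes, containing those below $p_0$, such that outside $S$ both $P$ and $\delta$ are integral and $\Delta(g)$ is a unit. We use $\beta$ to deal with the primes in $S$.

For $p\in S$ let $(V_p,\eta_p)$ be the certificate given by Lemma 7, and put

$$\beta_p(s):=\eta_p(s)-x-\delta(V_ps).$$

Then $V_p$ is a zero of $H_{x,\beta_p,\delta}$, and the associated certificate has coefficients in the open set $m^{-1}\mathbb Z_p$. By Lemma 1(i) we may move $V_p$ slightly, keeping $\beta_p$ fixed, so that it is in addition a regular zero.

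By the Chinese remainder theorem choose a rational $\beta$ that is integral outside $S$ and close to $\beta_p$ for each $p\in S$. We now have local zeros at all primes.

1. For $p\in S$, the implicit function theorem gives a zero of $H_{x,\beta,\delta}$ close to $V_p$. Its certificate still has coefficients in $m^{-1}\mathbb Z_p$.
2. For $p\notin S$, there is a zero over $\mathbb Z_p$ by (4), (5) and Lemma 1(ii).

Lemma 1(iii) yields a rational zero $V$ that is integral outside $S$ and close to the zeros in item 1. The coefficients of its certificate lie in $m^{-1}\mathbb Z_p$ for every $p$, and hence in $m^{-1}\mathbb Z$. □

**Theorem 1 (Completeness).** *For all $d$ and $R$ there is $n_0(d,R)$ with the following property. Let $f$ be an admissible system of at most $R$ polynomials of degree at most $d$ in $n\ge n_0(d,R)$ variables.*

(i) *The formula $f=0$ has a complete set of answers. Equivalently, its integer solutions form a finite union of polynomial families.*

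(ii) *For fixed $d$ and $R$, such a set can be computed from $f$.*

*Proof.* There are finitely many lists of degrees, and the requirements placed on $n$ above depend only on this list. This determines $n_0$.

(i) We first cover $X_c$, for an arbitrary $c$, by finitely many answers. Take the anchors of Lemma 6. They serve all but finitely many points of $X_c$, and for the remaining points we use constant answers.

For each anchor $P$, with its integer $m$, put $\Phi(y):=\Phi_P(y/m)$, where $y$ lists the coefficients of $(V,\eta)$. By Lemma 8 and Note 4, each point of $X_c$ served by $P$ equals $\Phi(y)$ for an integer vector $y$.

Let $N$ be a common denominator of the coefficients of $\Phi$. Let $y_0$ run through representatives of the integer vectors modulo $N$. The polynomial map $\Phi(y_0+Nz)-\Phi(y_0)$ has integer coefficients. So if $\Phi(y_0)$ is integral, $z\mapsto\Phi(y_0+Nz)$ is an answer by Note 4. If it is not, this map takes no integral value at an integer point. Hence these finitely many answers cover the points served by $P$.

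Two cases now arise.

*1. Every complex zero of $f$ is regular.* By the Nullstellensatz, some positive integer $c$ lies in the ideal of $\mathbb Z[x]$ generated by the $f_i$ and the maximal minors of $f'$. Then $X_c$ contains all integer solutions.

*2. The system is homogeneous.* The same ideal contains $c\,x_1^h,\dots,c\,x_n^h$ for some positive integers $c$ and $h$. Then $X_c$ contains all solutions with coprime coordinates. Multiply each of the answers covering $X_c$ by a fresh variable, and add the answer $0$.

(ii) For fixed $d$ and $R$, the objects $U$, $\sigma$, $K$, $\Delta$ and $p_0$ are finitely many fixed data. The integer $c$ is found by a search.

The statement that a given finite list of anchors serves all real zeros of norm above a given integer is a first-order sentence about $\mathbb R$, so it is decidable [Tar51]. By Lemma 6, a search through lists and integers terminates.

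For each anchor, the proof of Lemma 7 computes the finite set of primes at which denominators may be needed. For such a prime $p$, the statement that a given power of $p$ suffices is a first-order sentence about $\mathbb Q_p$, which is again decidable [AK65]. So a search finds $m$. The remaining steps in (i) are finite computations. □

Together with Note 1 this extends to formulas that use the other logical operations.

**Corollary 1.** *Fix $d$ and $R$. Let $\phi$ be $\exists\mathbf z\bigvee_j(E_j\wedge N_j)$, where each $E_j$ is either empty or a system as in Theorem 1 in some of the variables, and each $N_j$ is a conjunction of arbitrary negated equations. Then a complete set of answers to $\phi$ can be computed.*

*Proof.* Extend each answer to $E_j$ by fresh variables in the remaining coordinates. Substituting it into $N_j$ and multiplying gives a single condition $h(y)\ne0$. Compose the answer with those supplied by Note 1. Take the union over $j$, and drop the bindings of $\mathbf z$. □

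So these formulas have computable error-free outcomes that satisfy (1). We also record a geometric consequence.

**Corollary 2.** *Let $Y\subset\mathbb P^{n-1}$ be defined over $\mathbb Q$ by a nonsingular tuple of at most $R$ forms of degrees between $2$ and $d$, where $n\ge n_0(d,R)$. If $Y$ has a real point, then $Y$ is unirational over $\mathbb Q$. Moreover, there are finitely many dominant rational maps over $\mathbb Q$ from affine spaces to $Y$ such that every rational point of $Y$ is the image of a rational point under one of them.*

*Proof.* Let $f$ be the defining tuple, with denominators cleared. Its real zeros are unbounded, so Lemma 6 gives at least one anchor. By the first paragraph of the proof of Lemma 7, the image of each $\Phi_P$ over $\mathbb Q_p$ contains all regular $p$-adic zeros of $f$. These exist by Lemma 1(i), so they are Zariski dense in the geometrically irreducible cone over $Y$. Hence $\Phi_P$ induces a dominant map to $Y$.

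A rational point of $Y$ has an integer representative large enough to be served by one of the anchors. This representative lies in some $X_c$, so by Lemma 8 it has a rational certificate. □

## 8 Conclusions and Future Work

Substitutions turn out to be adequate answers for many nonlinear equations over the integers. Whenever a conjunction of equations is admissible and has enough variables, the outcome *error* of [Apt00] can be replaced by a finite set of substitutions that loses no solution. The answers are correct because of a polynomial identity. The circle method enters in finding the anchors and in showing that the answers suffice.

The result has three limitations. First, completeness refers to integer instances, as in (1). We do not claim that every polynomial solution is an instance of one of our answers. Second, substituting an answer into a further equation usually destroys admissibility, so a conjunction of equations has to be solved as a whole. Third, we have not estimated $n_0(d,R)$, and the value arising from the proof is enormous. It would be interesting to obtain a reasonable bound for one cubic equation.

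We do not know whether the assumption on complex zeros can be dropped for inhomogeneous systems. Our argument covers each $X_c$, but integer solutions may be congruent to a singular point modulo arbitrarily large numbers. Another open direction is to replace $\mathbb Z$ by the ring of integers of a number field, where a solution can be large at one archimedean place and small at another.
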